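\documentclass[prl,reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{bm}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Universal large deviations of training versus test error\\ for convex regressions with Gaussian data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A regression is fitted on its training error and relied upon for its test error. We ask how likely the first is to misrepresent the second. We consider least squares with a convex regularizer, Gaussian design of arbitrary covariance, Gaussian noise, and arbitrary teacher coefficients. We prove that, on datasets that are not interpolated, the law of the fit depends on the number $N$ of observations through one explicit factor. This factor involves only the ratio $q$ of the residual sum of squares to the test error and a randomized count $K$ of the degrees of freedom, and it is the same as for Ordinary Least Squares with $K$ predictors. Consequently, the least-squares large-deviation cost $\II(q,K)$ satisfies $\PP(q\ge1,\,\II\ge x)\le30\sqrt N(N+x)\re^{-x}$ for any number $P$ of predictors. If $P=O(N)$ and the training error is not negligible against the test error, this exponent is exact for over-optimistic fits, for every convex regularizer and all $\log N\ll x=O(N)$. For Ridge with isotropic design and proportional $P$ and $N$, we obtain the two-sided rate function of $q/N$. It does not depend on the teacher, however heavy-tailed.
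\end{abstract}

\maketitle

\textit{Introduction - }Regularized least squares is the standard way to fit a linear model when the number $P$ of predictors is not small compared with the number $N$ of observations. Ridge \cite{Ridge} and Lasso \cite{Lasso} are its best known instances. Two numbers describe the outcome. The residual sum of squares $\RSS$ measures the error on the training data, and is observed. The test error $R$ measures the error on a new observation, and is not. A fit is misleading when the first is atypically small for the value of the second. Even exponentially rare accidents of this kind matter, because screening many models selects for them \cite{Freedman,Cawley}.

Bartolucci, Caccioli, Caravelli and Vivo \cite{BCCV} recently proposed to treat the reliability of a single fit as a large-deviation problem. With the replica method of Ref.~\cite{FLD}, they computed the rate function of the minimal training loss, and they closed by asking when a successful-looking fit can be trusted. Two obstacles separate their result from an answer. Their rate function does not involve the test error. For regularized problems it also depends on the distribution of the unknown coefficients, and requires that distribution to have light tails.

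The \emph{typical} relation between the two errors is well understood. It is the generalized cross-validation formula $R\approx N\,\RSS/(N-\mathrm{df})^2$, where $\mathrm{df}$ counts degrees of freedom \cite{GCV}. It has been established for Ordinary Least Squares (OLS) \cite{Leeb}, Ridge \cite{HMRT,Stark} and Lasso \cite{BEM,MM,CMW}. It also holds with an error of order $N^{-1/2}$ for general convex regularizers, under conditions on dimension, curvature or sparsity \cite{Bellec}. The variance of cross-validation is studied in Ref.~\cite{VarCV}.

Much less is known about rare failures of this relation. For OLS the exact distribution is classical \cite{BF,Leeb}. For Lasso there are exponential bounds with unspecified, model-dependent constants \cite{MM,CMW}. The Kac--Rice formula gives variational, model-dependent upper bounds on the large deviations of minimizers \cite{MBB,AMS}. Reference~\cite{ZhuLu} treats the tails of the Ridge and ridgeless risks as spectral statistics of the design.

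In this Letter we show that, for Gaussian data, these rare failures obey one law, common to all convex regularizers, teachers and covariances. It follows from an exact identity between fits obtained from different numbers of observations. Complete proofs are in the Supplemental Material.

\textit{Model - }The rows of $X\in\RR^{N\times P}$ are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma$ positive definite, and
\begin{equation}
\bm y=X\bm\beta/\sqrt P+\bm\epsilon,\qquad \bm\epsilon\sim\mathcal N(0,\sigma^2I_N),
\end{equation}
with $\sigma>0$ and $\bm\epsilon$ independent of $X$. The teacher $\bm\beta\in\RR^P$ is any fixed vector. The student $\hat{\bm w}$ minimizes
\begin{equation}
H(\bm w)=\tfrac12\big|\bm y-X\bm w/\sqrt P\big|^2+G(\bm w).
\end{equation}
Throughout, a \emph{regularizer} is a proper, lower semicontinuous, convex function $G:\RR^P\to(-\infty,\infty]$, chosen independently of the data, for which the minimum is attained on every dataset. It need not be separable, smooth or finite. OLS, Ridge and Lasso are $G=0$, $\frac\lambda2|\bm w|^2$ and $\frac\lambda2|\bm w|_1$, with $\lambda>0$.

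Let $\hat{\bm y}=X\hat{\bm w}/\sqrt P$, let $\bm v=\bm y-\hat{\bm y}$ be the residual, and let $\RSS=|\bm v|^2$. The test error and the ratio we study are
\begin{equation}
R=\sigma^2+\frac1P(\hat{\bm w}-\bm\beta)^\top\Sigma(\hat{\bm w}-\bm\beta),\qquad q=\frac{\RSS}{R}.
\end{equation}

Almost surely on $\{\bm v\ne0\}$, the minimizer is unique, and the hat matrix $S=\partial\hat{\bm y}/\partial\bm y$ exists and is symmetric with spectrum in $[0,1]$ (Sec.~S1). Its trace is the usual $\mathrm{df}$. We need an integer version of it. Let $\Pi$ project orthogonally onto $\bm v^\perp$. Given the data, toss one independent coin for each eigenvalue of $\Pi S\Pi$, with that eigenvalue as success probability, and let $K$ count the successes:
\begin{equation}
\langle t^K\mid X,\bm y\rangle=\det\big[I_N+(t-1)\Pi S\Pi\big].\label{eq:K}
\end{equation}
Then $K\le\min(P,N-1)$, and the conditional mean of $K$ lies between $\tr S-1$ and $\tr S$. For OLS, $K=P$. For Lasso, $K$ is the number of nonzero coefficients or one less.

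We call $F=(\hat{\bm w},X^\top\bm v,\RSS,K)$ the \emph{fit}. It determines $R$, $q$ and the minimal loss of Ref.~\cite{BCCV}. We write $\PP_M$ and $\langle\cdot\rangle_M$ for probabilities and averages with $M$ observations and the same $P,\Sigma,\sigma,\bm\beta,G$. Events and averages involving $F$ are always restricted to $\{\bm v\neq0\}$.

\textit{Summary of results - }Define
\begin{equation}
W_N(q,k)=\frac{\Gamma\big(\frac{N+1}2\big)}{\Gamma(N-k)}\,(2q)^{N/2}\label{eq:W}
\end{equation}
for $k<N$, and $W_N=0$ for $k\ge N$.

\begin{theorem}[Exact law]\label{thm:exact}
There is a measure $\nu$, which does not depend on $N$, such that for every $N\ge1$
\begin{equation}
\PP_N(\dd F)=W_N(q,K)\,\nu(\dd F).\label{eq:law}
\end{equation}
Hence, for all $M,N\ge1$ and all measurable $\phi\ge0$,
\begin{equation}
\Big\langle\phi(F)\,\frac{W_M(q,K)}{W_N(q,K)}\Big\rangle_N=\big\langle\phi(F)\,\mathbf 1_{K<N}\big\rangle_M.\label{eq:change}
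\end{equation}
\end{theorem}

The regularizer, teacher, covariance, noise level and dimension enter only through $\nu$, which drops out when $\phi=1$. Ridge and Lasso almost surely do not interpolate, so for them $\langle W_M/W_N\rangle_N=1$ for every $M\le N$. The case $M=N-1$ reads
\begin{equation}
\Big\langle(N-1-K)\sqrt{R/\RSS}\Big\rangle_N=\sqrt2\,\frac{\Gamma(\frac{N+1}2)}{\Gamma(\frac N2)}.
\end{equation}
In general, $W_M/W_N$ is $q^{(M-N)/2}$ divided by the corresponding moment for OLS with $K$ predictors (Sec.~S4).

Equation~\eqref{eq:law} lets us ask which sample size a given fit appears to come from. To leading order, $W_M$ is largest at the \emph{apparent sample size} $\hat M>K$, defined by
\begin{equation}
q=(\hat M-K)^2/\hat M.\label{eq:Mhat}
\end{equation}
Generalized cross-validation is the statement $\hat M\approx N$. If $\hat M<N$, then $N\,\RSS/(N-K)^2$ underestimates $R$ and the fit is over-optimistic. We measure the discrepancy by
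\begin{align}
\II&=N\,\psi(\hat M/N,\,K/N),\label{eq:I}\\
\psi(\mu,\kappa)&=\frac{\mu-1+\log\mu}{2}-(1-\kappa)\log\frac{\mu-\kappa}{1-\kappa}.\label{eq:psi}
\end{align}
The function $\psi$ is nonnegative and vanishes only at $\mu=1$. For OLS, where $K=P$ is not random, it is the rate function of $\hat M/N$.

\begin{theorem}[Upper bound]\label{thm:upper}
For all $N$, $P$, $\Sigma$, $\sigma$, $\bm\beta$, $G$ and all $x\ge0$,
\begin{equation}
\PP_N(q\ge1,\ \II\ge x)\le30\sqrt N\,(N+x)\,\re^{-x}.\label{eq:upper}
\end{equation}
\end{theorem}

The condition $q\ge1$ excludes only near-interpolation, where the training error $\RSS/N$ is below $R/N$. It cannot be dropped (Sec.~S5). The exponent in Eq.~\eqref{eq:upper} is attained by each regularizer individually.

\begin{theorem}[Universality]\label{thm:sharp}
Let $N\to\infty$, and let $P,\Sigma,\sigma,\bm\beta,G$ depend on $N$ in any way such that, for some constants $c,C_0>0$,
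\begin{equation}
P\le C_0N,\qquad\liminf_{N\to\infty}\PP_N(q\ge cN)>0.\label{eq:hyp}
\end{equation}
If $x_N/\log N\to\infty$ and $x_N=O(N)$, then
\begin{equation}
\PP_N(q\ge1,\ \hat M<N,\ \II\ge x_N)=\re^{-(1+o(1))x_N}.\label{eq:sharp}
\end{equation}
The same holds with $\hat M>N$ in place of $\hat M<N$, provided that either $\limsup P/N<1$ or $x_N\le\xi_0N$, where $\xi_0>0$ depends only on $c$ and $C_0$.

Moreover, let $A_1,A_2,\dots$ be sets of fits with $\sup_M\PP_M(A_M)\le\re^{-\eta x_N}$ for a fixed $\eta>0$. In each of the cases above, the probability that $F\in A_{\lceil\hat M\rceil}$, conditioned on the rare event, tends to zero.
\end{theorem}

Condition \eqref{eq:hyp} holds for every regularizer and teacher when $\limsup P/N<1$. In the model of Ref.~\cite{BCCV} it holds at every ratio $r=P/N$ for Ridge, and for Lasso if $|\bm\beta|_1=O(P)$ (Sec.~S4). The last part of the theorem identifies the mechanism: a misleading fit has the properties that are overwhelmingly likely for an ordinary fit from $\lceil\hat M\rceil$ observations.

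For Lasso, the coins in Eq.~\eqref{eq:K} change $K$ by at most one. For curved regularizers they contribute to the fluctuations of $\II$. For Ridge we can sum them out and obtain the large deviations of $q$ alone.

\begin{theorem}[Ridge]\label{thm:ridge}
Let $G=\frac\lambda2|\bm w|^2$ with $\lambda>0$ fixed, $\Sigma=I_P$ and $P/N\to r\in(0,\infty)$. For $\mu>0$, let $\kappa(\mu)\in(0,r)$ solve $(\mu-\kappa)(r-\kappa)=\lambda r\kappa$, and put $\Theta(\mu)=(\mu-\kappa(\mu))^2/\mu$. Then $\Theta$ is an increasing bijection of $(0,\infty)$. For any sequence of noise levels and teachers, $q/N$ satisfies a large-deviation principle on $(0,\infty)$ with speed $N$ and rate function
\begin{equation}
J(\theta)=\frac12\int_1^{\Theta^{-1}(\theta)}\log\frac{\theta}{\Theta(\mu)}\,\dd\mu.\label{eq:J}
\end{equation}
The teacher may also be random, with any law, if it is independent of $(X,\bm\epsilon)$.
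\end{theorem}

Heavy-tailed teachers are expected to change the speed of the large deviations of the training loss \cite{BCCV}. Theorem~\ref{thm:ridge} shows that they have no effect on the rate function of the ratio.

These results can be used without knowing the model parameters. For any fixed probability weights $\pi_M$, the sum $\sum_M\pi_MW_M/W_N$ has mean at most one, and it is convex in $\log R$ once $\RSS$ and $K$ are given. The values of $R$ at which it is below $1/\alpha$ therefore form an interval that misses the test error with probability at most $\alpha$. (When $\RSS=0$ we take the whole half-line.) If the regularizer is selected from the data among $L$ fixed candidates, the bound \eqref{eq:upper} is multiplied by at most $L$.

\textit{Sketch of the derivation - }Rotate the observations so that the first carries the whole residual. The other $N-1$ are then fitted exactly, and do not enter the stationarity condition of $H$. A Gaussian observation is fitted exactly by $\bm w$ with probability density $(2\pi R)^{-1/2}$, while the directions of the residual contribute a volume proportional to $\RSS^{(N-1)/2}$. Together they give $q^{(N-1)/2}$.

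The exactly fitted observations also appear in the Jacobian of the map from fits to data. This determinant is a sum of nonnegative terms, one for each subset of them, and the size of the subset is $K$. By exchangeability, the subsets of size $k$ contribute $\binom{N-1}k$ times a quantity that does not depend on $N$. This gives Eq.~\eqref{eq:law}, and Stirling's formula gives Eq.~\eqref{eq:upper}.

For the lower bound, we look for a sample size $M$ at which the rare event is typical. This requires $K/N$ to concentrate and to vary continuously with $M/N$, for a regularizer with no special structure. Rescaling the data gives a second exact identity, which expresses $K$ through the direction of the residual. Convexity and Gaussian concentration show that this direction is stable.

Several of these tools have precedents. Passing from the data to the estimator and its subgradient was used for Lasso in Ref.~\cite{Zhou}. The Jacobian is that of the Kac--Rice formula \cite{MBB,AMS}, and Bellec used it to describe the design conditioned on the fit \cite{BellecALO}. A random integer dimension is familiar from conic geometry \cite{ALMT}. Comparing sample sizes through binomial coefficients is the idea behind the wait-and-judge bounds of scenario optimization \cite{CG,Calafiore}. There, most observations are inactive constraints, whereas in least squares it takes the rotation to make them so.

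\textit{Conclusions and Outlook - }For Gaussian data, the exponential cost of an over-optimistic convex fit is that of OLS with the same number of degrees of freedom. Away from near-interpolation, this is an upper bound on the probability at every size and dimension. Under condition \eqref{eq:hyp} it is the exact exponent. The probability of being misled can thus be assessed with no information on the signal.

Our proofs use the rotational invariance of Gaussian data and of the square loss, and they do not test the replica formula of Ref.~\cite{BCCV} for the loss itself. Other designs and losses, and nonconvex regularizers, remain open. So does the far tail $\hat M>N$, $x_N>\xi_0N$, for general regularizers with $P\ge N$.

\clearpage
\onecolumngrid
\setcounter{secnumdepth}{3}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

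\begin{center}
{\large\textbf{Supplemental Material}}
\end{center}

\section{Exact law of the fit}

Replace $\bm w$ by $\Sigma^{1/2}(\bm w-\bm\beta)/(\sigma\sqrt P)$, $X$ by $X\Sigma^{-1/2}$, $\bm y$ by $\bm\epsilon/\sigma$, and $H$ by $H/\sigma^2$. This substitution does not involve $N$, leaves $q$, $S$ and $K$ unchanged, and turns $G$ into another regularizer. We may therefore assume that $Z=(\bm y,X)$ has independent standard Gaussian entries and that
\begin{equation}
H(\bm w)=\tfrac12|\bm y-X\bm w|^2+G(\bm w),\qquad \rho=|\bm v|,\qquad\tau^2=R=1+|\hat{\bm w}|^2,\qquad q=\rho^2/\tau^2.\label{s:norm}
\end{equation}

\subsection{From fits to data}

Let $\bm w(\bm a)=\operatorname{argmin}_{\bm u}\{\frac12|\bm u-\bm a|^2+G(\bm u)\}$ and $\bm z(\bm a)=\bm a-\bm w(\bm a)$. The map $\bm a\mapsto(\bm w,\bm z)$ is Minty's bijection from $\RR^P$ onto the graph of $\partial G$, and $\bm w(\cdot)$ is the $1$-Lipschitz gradient of a convex function \cite{Rock}. At almost every $\bm a$ it therefore has a symmetric derivative $D$, with $0\preceq D\preceq I$. The minimizers of $H$ correspond one-to-one to the solutions $(\bm a,\bm v)$ of
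\begin{equation}
X^\top\bm v=\bm z(\bm a),\qquad\bm y=\bm v+X\bm w(\bm a).\label{s:kkt}
\end{equation}
By strict convexity of the square, all minimizers have the same $\bm v$.

Let $\bm x_1$ be the first row of $X$ and $X_-$ the remaining rows. If $v_1\ne0$, we can solve Eq.~\eqref{s:kkt} for $\bm x_1$ and then for $\bm y$. This defines a locally Lipschitz map $\mathcal T:(\bm a,\bm v,X_-)\mapsto(\bm x_1,\bm y,X_-)$ between spaces of equal dimension. Differentiating at fixed $X_-$ gives
\begin{equation}
(I-D)\,\dd\bm a-X^\top\dd\bm v=v_1\,\dd\bm x_1,\qquad XD\,\dd\bm a+\dd\bm v=\dd\bm y-\bm e_1\,\bm w^\top\dd\bm x_1.
\end{equation}
Taking a Schur complement,
\begin{equation}
|\det\mathcal T'|=|v_1|^{-P}\Delta,\qquad\Delta=\det(I-D+X^\top XD)=\det Q,\qquad Q=I-D+D^{1/2}X^\top XD^{1/2}\succeq0.
\end{equation}

The area formula \cite{EG} states that $\int f\,|\det\mathcal T'|=\int\dd Z\sum_{\omega\in\mathcal T^{-1}(Z)}f(\omega)$ for measurable $f\ge0$. In particular, almost no dataset has a preimage in a given null set, or in $\{\Delta=0\}$. The same argument applies with any other row in place of the first. Hence, almost surely on $\{\bm v\ne0\}$, no coordinate of $\bm v$ vanishes, and at every solution of Eq.~\eqref{s:kkt} the derivative $D$ exists and $\Delta>0$.

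\subsection{Uniqueness and the hat matrix}

Fix such a dataset. The solutions $\bm a$ are the roots of $\Psi(\bm a)=X^\top\bm y$, where $\Psi(\bm a)=\bm z(\bm a)+X^\top X\bm w(\bm a)$. They form a convex set, namely the set of minimizers translated by $X^\top\bm v$. They are also isolated, because $\det\Psi'=\Delta>0$. So there is exactly one.

Changing $\bm y$ to $\bm y'$ adds an affine function to $H$. Since $H$ has a unique minimizer, its conjugate is differentiable at the origin, and the minimizers for $\bm y'$ converge to $\hat{\bm w}$ as $\bm y'\to\bm y$ \cite{Rock}. Thus $\bm a'\to\bm a$, and $X^\top(\bm y'-\bm y)=\Psi'(\bm a)(\bm a'-\bm a)+o(|\bm a'-\bm a|)$. It follows that $\hat{\bm y}$ is differentiable in $\bm y$. Using $D^{1/2}\Psi'=QD^{1/2}$, its derivative is
\begin{equation}
S=XD(\Psi')^{-1}X^\top=XD^{1/2}Q^{-1}D^{1/2}X^\top.\label{s:S}
\end{equation}
This matrix is symmetric, has rank at most $P$, and satisfies $0\preceq S\preceq I$.

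\subsection{Gaussian integration and proof of Theorem \ref{thm:exact}}

Fix $(\bm a,\bm v)$, and put $\bm n=\bm v/\rho$ and $\bm b=\bm z/\rho$. Complete $\bm n$ to an orthogonal matrix $(\bm n,U)$. The data that solve Eq.~\eqref{s:kkt} are
\begin{equation}
X=\bm n\bm b^\top+UY,\qquad\bm y=(\rho+\bm b\cdot\bm w)\,\bm n+UY\bm w,\qquad Y\in\RR^{(N-1)\times P}.
\end{equation}
Deleting the first row of $U$ leaves a matrix of determinant $\pm n_1$, so $|v_1|^{-P}\dd X_-=\rho^{-P}\dd Y$. Let $\bm Y_i$ be the rows of $Y$.

\paragraph*{The Gaussian weight.} The squared Frobenius norm of the data is
\begin{equation}
\|Z\|_F^2=B+\sum_{i=1}^{N-1}\bm Y_i^\top(I+\bm w\bm w^\top)\bm Y_i,\qquad B=|\bm b|^2+(\rho+\bm b\cdot\bm w)^2=|Z^\top\bm n|^2.\label{s:B}
\end{equation}
Each $\bm Y_i$ is therefore integrated against the law $\mathcal N(0,(I+\bm w\bm w^\top)^{-1})$, times the constant $(2\pi)^{P/2}/\tau$.

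\paragraph*{The determinant.} Put $Q_0=I-D+D^{1/2}\bm b\bm b^\top D^{1/2}$. Equations~\eqref{eq:K} and \eqref{s:S}, with $U^\top X=Y$, give
\begin{equation}
\Delta\,\langle t^K\mid Z\rangle=\det\Big(Q_0+t\sum_{i=1}^{N-1}D^{1/2}\bm Y_i\bm Y_i^\top D^{1/2}\Big)=\sum_{E\subseteq\{1,\dots,N-1\}}t^{|E|}\,\gamma\big((\bm Y_i)_{i\in E}\big).\label{s:CB}
\end{equation}
The last step is the Cauchy--Binet formula for the matrix formed by the columns of $Q_0^{1/2}$ and the vectors $\sqrt tD^{1/2}\bm Y_i$. Each $\gamma$ is a sum of squared minors. It depends only on $(\bm a,\rho)$ and the listed rows, and is homogeneous of degree two in each of these rows. If $\Delta=0$, all the $\gamma$ vanish. Let $\gamma_k(\bm a,\rho)$ be the Gaussian average of $\gamma(\bm Y_1,\dots,\bm Y_k)$, which does not depend on $N$. The coefficient of $t^k$ in Eq.~\eqref{s:CB} then has average $\binom{N-1}k\gamma_k$.

\paragraph*{The residual.} The result depends on $\bm v$ only through $\rho$, so $\dd\bm v$ becomes $2\pi^{N/2}\rho^{N-1}\dd\rho/\Gamma(N/2)$. Including the normalization $(2\pi)^{-N(P+1)/2}$ of the data, the area formula gives
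\begin{align}
\PP_N(\dd\bm a,\dd\rho,K=k)&=\frac{2\,q^{(N-1)/2}}{2^{N/2}\Gamma(N/2)}\binom{N-1}k\frac{\gamma_k\,\re^{-B/2}}{(2\pi\rho^2)^{P/2}}\,\dd\bm a\,\dd\rho\label{s:density}\\
&=W_N(q,k)\,\frac{\gamma_k\,\re^{-B/2}}{k!\,\sqrt{\pi q}\,(2\pi\rho^2)^{P/2}}\,\dd\bm a\,\dd\rho.
\end{align}
The second line uses $\Gamma(N)=2^{N-1}\pi^{-1/2}\Gamma(\frac N2)\Gamma(\frac{N+1}2)$. Since $(\bm a,\rho,K)$ and $F$ determine each other, Theorem~\ref{thm:exact} follows. \hfill$\square$

The same computation applies when the entries of $Z$ have variance $1/s$. The normalization gains a factor $s^{N(P+1)/2}$, the $Y$ integral gains $s^{-(N-1)P/2-k}$, and $\re^{-B/2}$ becomes $\re^{-sB/2}$. The total mass is still at most one, so
\begin{equation}
\Big\langle s^{(N+P-2K)/2}\,\re^{-(s-1)B/2}\Big\rangle_N\le1\qquad\text{for all }s>0.\label{s:second}
\end{equation}

\section{Upper bound at finite size}

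For real $M>K$, define
\begin{equation}
\ell(M)=\frac M2\log\frac{qM}{\re}-(M-K)\log\frac{M-K}{\re},\qquad\ell'(M)=\frac12\log\frac{qM}{(M-K)^2},\qquad\ell''(M)=\frac1{2M}-\frac1{M-K}.
\end{equation}
The function $\ell$ is concave, with its maximum at $\hat M$. Substituting Eq.~\eqref{eq:Mhat} gives $\ell(\hat M)-\ell(N)=\II$. The remainder in Stirling's formula for $\log\Gamma(u)$ is positive, decreasing and less than $1/(12u)$. With the duplication formula, this gives for integers $M>K$
\begin{equation}
-\tfrac14\le\log W_M-\ell(M)-\tfrac12\log(M-K)\le0.
\end{equation}
If $q\ge1$, then $\hat M\ge q\ge1$ and $\hat M-K=(q\hat M)^{1/2}\ge1$. Hence $|\ell''|\le1$ to the right of $\hat M$, and $\ell(\lceil\hat M\rceil)\ge\ell(\hat M)-\frac12$. For $K<N$ we obtain
\begin{equation}
\frac{W_M}{W_N}\le2\sqrt M\,\re^{\II}\quad\text{for all }M,\qquad\qquad\frac{W_{\lceil\hat M\rceil}}{W_N}\ge\frac{\re^{\II}}{3\sqrt N}\quad\text{if }q\ge1.\label{s:ratio}
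\end{equation}
Concavity of the logarithm gives $(1-\kappa)\log\frac{\mu-\kappa}{1-\kappa}\le\log\mu$, so
\begin{equation}
\psi(\mu,\kappa)\ge\tfrac12(\mu-1-\log\mu).\label{s:psilow}
\end{equation}
In particular, $\II\ge\hat M/4$ when $\hat M\ge6N$.

Let $A_1,A_2,\dots$ be any sets of fits. Equations~\eqref{eq:change} and \eqref{s:ratio} give, for each $M$,
\begin{equation}
\big\langle\re^{\II}\,\mathbf 1\{q\ge1,\ \lceil\hat M\rceil=M,\ F\in A_M\}\big\rangle_N\le3\sqrt N\,\PP_M(A_M).
\end{equation}
We apply Markov's inequality and sum over $M$. For $M\le6N+4x+1$ we use $\II\ge x$. For larger $M$ we use $\II\ge(M-1)/4$, and the corresponding terms $\re^{-(M-1)/4}$ sum to at most $2\re^{-x}$. Since $3(6N+4x+3)\le30(N+x)$,
\begin{equation}
\PP_N\big(q\ge1,\ \II\ge x,\ F\in A_{\lceil\hat M\rceil}\big)\le30\sqrt N\,(N+x)\,\re^{-x}\,\sup_M\PP_M(A_M).\label{s:upper}
\end{equation}
Taking every $A_M$ to be the whole space proves Theorem~\ref{thm:upper}. \hfill$\square$

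\section{Matching lower bound}

\subsection{Typical fits}

\begin{lemma}\label{lem:typ}
As $M\to\infty$, with $\PP_M$-probability tending to one uniformly in $P$ and $G$, either $\bm v=0$ or
\begin{equation}
|\hat M-M|\le4\sqrt{M\log M}\qquad\text{and}\qquad|B-(M+P-2K)|\le\sqrt{(M+P)\log M}.\label{s:typ}
\end{equation}
\end{lemma}

Relations of this type appear, under further assumptions, in Refs.~\cite{BEM,Bellec}. We need the uniformity in $G$.

\medskip\noindent\emph{Proof.} On $\{q\ge1\}$, the first bound follows from Eq.~\eqref{s:psilow} and Theorem~\ref{thm:upper}, applied at sample size $M$ with $x=2\log M$. For $\{0<q<1\}$, note that $\Gamma(u+\frac12)\le\sqrt u\,\Gamma(u)$ gives $W_{M-1}/W_M\ge(M-K-1)/\sqrt{Mq}$. This ratio has mean at most one. Outside an event of probability $(\log M)^{-1/2}$, the inequality $q<1$ thus implies $M-K-1\le\sqrt{M\log M}$. It also implies $0<\hat M-K<\hat M^{1/2}$, and the first bound follows.

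For the second bound, put $d=M+P-2K\in[0,M+P]$ and $\delta=(M+P)^{-1/2}$. Take $s=1\pm\delta$ in Eq.~\eqref{s:second} and use $\log s\ge\pm\delta-\delta^2$. This gives $\langle\re^{\pm\delta(d-B)/2}\rangle_M\le\re^{1/2}$, and Markov's inequality concludes. \hfill$\square$

\subsection{Concentration and continuity in the sample size}

\begin{lemma}\label{lem:stab}
Let $0<c\le1\le C_0$. Consider a sequence of problems indexed by $N\to\infty$, with $P\le C_0N$, $cN\le M\le C_0N$ and $\liminf\PP_M(q\ge cN)>0$. There are constants $\varepsilon_0,C_1>0$, depending only on $c$ and $C_0$, and deterministic numbers $q_N\in[cN,C_1N]$, such that:

(i) $(q-q_N)/N\to0$ in $\PP_M$-probability;

(ii) if $0<\varepsilon\le\varepsilon_0$ and $|M'-M|\le\varepsilon N$, then $\PP_{M'}(|q-q_N|\le C_1\sqrt\varepsilon\,N)\to1$.
\end{lemma}

\noindent\emph{Proof.} Implicit constants depend only on $c$ and $C_0$, and all sample sizes lie in $[cN/2,2C_0N]$. Call a dataset with $M$ rows \emph{good} for a regularizer if the operator norm satisfies $\|Z\|\le2(\sqrt M+\sqrt{P+1})$ and, in case $\bm v\neq0$, the minimizer is unique and
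\begin{equation}
\big|2\sqrt{Mq}-(M-P+B)\big|\le N^{2/3}.\label{s:good}
\end{equation}
The first bound in Eq.~\eqref{s:typ} gives $\sqrt{Mq}=M-K+O(\sqrt{N\log N})$, and the second eliminates $K$. So datasets are good with probability tending to one, uniformly in the regularizer. Good datasets have $q=O(N)$.

\paragraph*{Comparison of two fits.} Let $Z$ and $Z'$ be good, with $q\ge cN/2$, and let $\delta$ be small. Suppose that one of the following holds:
\begin{itemize}
\item they have the same size, and $\|Z-Z'\|\le\delta\sqrt N$;
\item one is obtained from the other by appending at most $\delta N$ rows, in which case we pad the shorter residual with zeros.
\end{itemize}
We claim that
\begin{equation}
|\bm v-\bm v'|\le\delta\rho\quad\Longrightarrow\quad\frac{\rho'}{\rho},\ \frac{q'}q,\ \frac{\tau'}\tau=1+O(\delta+N^{-1/3}).\label{s:transfer}
\end{equation}
Indeed, $|\bm n-\bm n'|\le2\delta$, so $B=|Z^\top\bm n|^2$ changes by $O(\delta N)$. Equation~\eqref{s:good} then controls $q'/q$, and $\tau=\rho/\sqrt q$.

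To bound $|\bm v-\bm v'|$, put $\bm h=(1,-\hat{\bm w})$, so that $\bm v=Z\bm h$ and $|\bm h|=\tau$. For two datasets of equal size and the same regularizer, monotonicity of $\partial G$ reads $(Z^\top\bm v-Z'^\top\bm v')\cdot(\bm h-\bm h')\le0$. Expanding,
\begin{equation}
|\bm v-\bm v'|^2\le\bm v^\top(Z-Z')\bm h'+\bm v'^\top(Z'-Z)\bm h\le\|Z-Z'\|\,(\rho\tau'+\rho'\tau).\label{s:mono}
\end{equation}
When $X=X'$, the first inequality gives $|\bm v-\bm v'|\le|\bm y-\bm y'|$.

\paragraph*{Step 1: a deterministic scale.} Let $A$ be the set of good datasets with $M$ rows and $q\ge cN$. Its probability is bounded below. Call two datasets \emph{close} if $\|Z-Z'\|_F<N^{1/4}$. By Gaussian concentration \cite{Ledoux}, $Z$ is close to some point of a set $A'$ with probability at least $1-\re^{-\sqrt N/4}/\PP(A')$.

For close $Z,Z'\in A$, Eq.~\eqref{s:mono} gives $|\bm v-\bm v'|^2\le2c^{-1/2}N^{-1/4}\rho\rho'$. Since $\rho'\le\rho+|\bm v-\bm v'|$, we get $|\bm v-\bm v'|=o(\rho)$, and Eq.~\eqref{s:transfer} applies with $\delta=o(1)$.

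Let $\rho_N$ and $q_N$ be medians of $\rho$ and $q$ conditioned on $A$, and put $\tau_N=\rho_N/\sqrt{q_N}$. Let $A^\star$ consist of the points of $A$ that are close to each of the four sets $A\cap\{\rho\le\rho_N\}$, $A\cap\{\rho\ge\rho_N\}$, $A\cap\{q\le q_N\}$ and $A\cap\{q\ge q_N\}$. Then $\PP_M(A\setminus A^\star)\to0$, and uniformly on $A^\star$
\begin{equation}
\rho/\rho_N\to1,\qquad q/q_N\to1,\qquad\tau/\tau_N\to1.\label{s:conc}
\end{equation}

\paragraph*{Step 2: localization.} Outside $A$ we have no bound on $\tau$ to insert in Eq.~\eqref{s:mono}, so we impose one. Let $G^\circ=G$ on the ball $\{1+|\bm w|^2\le4\tau_N^2\}$, and $G^\circ=\infty$ outside it. This is again a regularizer, and on $A^\star$ it has the same minimizer as $G$.

With probability tending to one, a dataset $Z'$ with $M$ rows is good for $G^\circ$ and close to some $Z\in A^\star$. Equation~\eqref{s:mono} for $G^\circ$ gives $|\bm v-\bm v'|^2\le2N^{1/4}\tau_N(\rho+\rho')$. As $\tau_N\le\rho_N/\sqrt{cN}$, we again get $|\bm v-\bm v'|=o(\rho)$. By Eq.~\eqref{s:transfer}, the $G^\circ$ fit of $Z'$ satisfies Eq.~\eqref{s:conc}. Its minimizer thus lies in the interior of the ball, and by convexity it is also a minimizer for $G$. This proves (i).

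\paragraph*{Step 3: changing the sample size.} Couple the samples of sizes $M$ and $M'$ so that one extends the other, and fit both with $G^\circ$. Given the smaller sample, the prediction errors of its minimizer on the extra rows are independent centered Gaussians of variance at most $4\tau_N^2$. With probability tending to one, they form a vector of norm at most $4\tau_N\sqrt{\varepsilon N}$.

Subtract these errors from the extra responses. The minimizer for the smaller sample then solves the larger problem, with zero residual on the extra rows. Since the residual is $1$-Lipschitz in $\bm y$,
\begin{equation}
|\bm v-\bm v'|\le4\tau_N\sqrt{\varepsilon N}\le5\sqrt{\varepsilon/c}\;\rho
\end{equation}
with probability tending to one, where the unprimed fit has size $M$ and we used Step 2. Equation~\eqref{s:transfer} gives $q'=q_N(1+O(\sqrt\varepsilon))$. If $\varepsilon_0$ is small it also gives $\tau'<2\tau_N$, so the constraint is again inactive. This proves (ii). \hfill$\square$

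\subsection{Proof of Theorem \ref{thm:sharp}}

Theorem~\ref{thm:upper} gives the upper bounds. The last assertion follows from Eq.~\eqref{s:upper} once the lower bounds are known. We may assume $c\le1\le C_0$.

Fix $\eta>0$ and one of the two tails. Let $E$ be the set of fits with $q\ge1$, $K<N$, $\hat M$ on the chosen side of $N$, and $x_N\le\II\le(1+\eta)x_N$. Here $\II$ always refers to the original $N$, as in Eq.~\eqref{eq:I}. By Eqs.~\eqref{eq:change} and \eqref{s:ratio},
\begin{equation}
\PP_N(E)\ge\frac{\re^{-(1+\eta)x_N}}{2\sqrt M}\,\PP_M(E).
\end{equation}
It therefore suffices to show that every subsequence has a further subsequence along which $\PP_M(E)\to1$ for some $M=O(N)$.

By Lemma~\ref{lem:stab}(i), we may assume that $x_N/N\to\xi\ge0$ and that $q/N\to\theta_0\ge c$ in $\PP_N$-probability. By Lemma~\ref{lem:typ}, whenever $M/N\to\mu>0$ and $q/N\to\theta>0$ in $\PP_M$-probability, we also have
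\begin{equation}
\hat M/N\to\mu,\qquad K/N\to\kappa=\mu-\sqrt{\mu\theta}.\label{s:kappa}
\end{equation}
Put $\kappa_0=1-\sqrt{\theta_0}\le1-\sqrt c$.

\paragraph*{The case $\xi=0$.} As $(\mu,\kappa)\to(1,\kappa_0)$, we have $\psi(\mu,\kappa)\sim s_0(\mu-1)^2$, with $s_0=(1+\kappa_0)/[4(1-\kappa_0)]$. Take $M$ on the chosen side of $N$, with $s_0(M-N)^2/N\sim(1+\eta/2)x_N$. Then $\sqrt{N\log N}\ll|M-N|\ll N$. Under $\PP_M$, Lemma~\ref{lem:stab}(ii) gives $q/N\to\theta_0$, and hence $K/N\to\kappa_0$. Lemma~\ref{lem:typ} gives $(\hat M-N)/(M-N)\to1$. So $\II/x_N\to1+\eta/2$ in probability, and $\PP_M(E)\to1$.

\paragraph*{The case $\xi>0$.} The function $\psi$ is continuous on $\mathcal O=\{(\mu,\kappa):0\le\kappa<\min(\mu,1)\}$. Call $(\mu,\kappa)\in\mathcal O$ \emph{attained} if, along the current subsequence, $q/N\to(\mu-\kappa)^2/\mu$ in $\PP_{\lfloor\mu N\rfloor}$-probability. At an attained point, $\II/N\to\psi(\mu,\kappa)$ by Eq.~\eqref{s:kappa}. We need an attained point on the chosen side of $\mu=1$ with $\xi<\psi<(1+\eta)\xi$.

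We first show that the attained points on that side with $\psi\le\xi$ lie in a compact set $\mathcal K\subset\mathcal O$ that does not depend on the subsequence. Lemma~\ref{lem:stab}(ii) at $M=N$ provides $\varepsilon_1\in(0,\frac14]$, depending only on $c$ and $C_0$, such that attained points satisfy
\begin{equation}
|\mu-1|\le\varepsilon_1\quad\Longrightarrow\quad\min(\mu,1)-\kappa\ge\sqrt c/2.\label{s:near}
\end{equation}
There are three situations.
\begin{itemize}
\item \emph{$\mu\le1$.} If $\mu\le1-\varepsilon_1$, then $1-\kappa\ge\varepsilon_1$ and
\[
\psi\ge-1+\tfrac12\log\mu+(1-\kappa)\log\frac1{\mu-\kappa}\ge-2+\varepsilon_1\log\frac1{\mu-\kappa}.
\]
The second inequality is immediate for $\mu\ge\frac14$. For $\mu<\frac14$, it follows from $1-\kappa>\frac34$ and $\mu\ge\mu-\kappa$. Together with Eq.~\eqref{s:near}, this bounds $\mu-\kappa$ from below.
\item \emph{$\mu\ge1$ and $\limsup P/N<1$.} Here $K\le P$ keeps $\kappa$ away from one, and Eq.~\eqref{s:psilow} bounds $\mu$.
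\item \emph{$\mu\ge1$ and $\xi\le\xi_0:=\frac12[\varepsilon_1-\log(1+\varepsilon_1)]$.} Equation~\eqref{s:psilow} gives $\mu\le1+\varepsilon_1$, so Eq.~\eqref{s:near} applies.
\end{itemize}

Now let $(\mu,\kappa)\in\mathcal K$ be attained, and move $\mu$ away from one by a small amount $\varepsilon$, to $\mu'$. Apply Lemma~\ref{lem:stab}(ii) at $\mu$ and then Lemma~\ref{lem:stab}(i) at $\mu'$. Along a further subsequence, some $(\mu',\kappa')$ is attained, with $|\kappa'-\kappa|\le C\sqrt\varepsilon$. Both $C$ and the allowed range of $\varepsilon$ depend only on $\mathcal K$ and $C_0$. We fix $\varepsilon$ so small that such a step stays in $\mathcal O$ and changes $\psi$ by less than $\eta\xi$.

Start from $(1,\kappa_0)$, where $\psi=0$, and repeat the step as long as $\psi\le\xi$. Since $\mathcal K$ is compact, the process stops after finitely many steps. At the last point, $\xi<\psi<(1+\eta)\xi$. \hfill$\square$

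\section{Specific regularizers}

\subsection{OLS (no regularizer)}

For $N>P$, the hat matrix projects onto the column space of $X$, which is orthogonal to $\bm v$. So $K=P$. It is classical that $\RSS/\sigma^2\sim\chi^2_{N-P}$ and $\sigma^2/R\sim\mathrm{Beta}(\frac{N-P+1}2,\frac P2)$, independently \cite{BF,Leeb}. Multiplying their moments and using the duplication formula gives, for $M>P$,
\begin{equation}
\big\langle q^{(M-N)/2}\big\rangle_N=2^{-(M-N)/2}\,\frac{\Gamma(M-P)}{\Gamma(N-P)}\,\frac{\Gamma(\frac{N+1}2)}{\Gamma(\frac{M+1}2)}.\label{s:ols}
\end{equation}
Comparison with Eq.~\eqref{eq:W} shows that $W_M(q,k)/W_N(q,k)$ is $q^{(M-N)/2}$ divided by this moment at $P=k$.

For any regularizer and $N>P$, we have $\bm v\neq0$ almost surely and $K\le P$. Lemma~\ref{lem:typ} therefore gives condition \eqref{eq:hyp} whenever $\limsup P/N<1$.

\subsection{Ridge regularizer: proof of Theorem \ref{thm:ridge}}

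In the normalization \eqref{s:norm}, $G$ is quadratic with Hessian $\lambda P\,I$, whatever $\bm\beta$ and $\sigma$. Hence $D=(1+\lambda P)^{-1}I$. Put
\[
\Omega=(\lambda P\,I+\bm b\bm b^\top)^{-1/2}(I+\bm w\bm w^\top)^{-1}(\lambda P\,I+\bm b\bm b^\top)^{-1/2},
\]
and let $\bm\zeta_i$ be independent $\mathcal N(0,\Omega)$ vectors. Equation~\eqref{s:CB} at $t=1$ gives
\begin{equation}
\sum_k\binom{M-1}k\gamma_k=\det Q_0\,\Big\langle\det\Big(I+\sum_{i=1}^{M-1}\bm\zeta_i\bm\zeta_i^\top\Big)\Big\rangle=\det Q_0\sum_k\binom{M-1}k\,k!\,e_k(\Omega),\label{s:ridgesum}
\end{equation}
where $e_k$ is the elementary symmetric polynomial of the eigenvalues. We used that the Gram determinant of $k$ such vectors has mean $k!\,e_k(\Omega)$.

The matrix $\Omega$ is at most $(\lambda P)^{-1}I$, and equals it on $\{\bm b,\bm w\}^\perp$. So
\begin{equation}
\binom{P-2}k\le(\lambda P)^k\,e_k(\Omega)\le\binom Pk.
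\end{equation}
Let $M/N\to\mu>0$. By Stirling's formula, the last sum in Eq.~\eqref{s:ridgesum} is $\re^{N\varphi(\mu)+o(N)}$, uniformly in $\bm a,\rho,\bm\beta,\sigma$, where
\begin{equation}
\varphi(\mu)=\max_{0\le\kappa\le\min(\mu,r)}\Big[\mu\log\mu-(\mu-\kappa)\log(\mu-\kappa)+r\log r-(r-\kappa)\log(r-\kappa)-\kappa\log(\re\lambda r\kappa)\Big].
\end{equation}
The bracket is strictly concave in $\kappa$ and stationary at $\kappa(\mu)$. Hence $\varphi'(\mu)=\log[\mu/(\mu-\kappa(\mu))]$.

Now sum Eq.~\eqref{s:density} over $k$. The density of the law of $(\bm a,\rho)$ at size $M$, with respect to its law at size $N$, is
\[
\frac{2^{N/2}\Gamma(N/2)}{2^{M/2}\Gamma(M/2)}\,q^{(M-N)/2}\,\re^{N[\varphi(\mu)-\varphi(1)]+o(N)}.
\]
Both laws have mass one, because the Ridge residual is almost surely nonzero. Therefore
\begin{equation}
\frac1N\log\big\langle(q/N)^{(M-N)/2}\big\rangle_N\longrightarrow\Lambda(\mu)=\frac{\mu\log\mu-\mu+1}2-\varphi(\mu)+\varphi(1)=\frac12\int_1^\mu\log\Theta(u)\,\dd u.
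\end{equation}
The convergence is uniform in $\bm\beta$ and $\sigma$, so it survives averaging over a random teacher. By log-convexity of moments, it extends from integer $M$ to $M=\mu N$.

The equation for $\kappa$ can be written $\mu=\kappa+\lambda r\kappa/(r-\kappa)$, so $\kappa(\mu)$ increases from $0$ to $r$. Then $1-\kappa/\mu=\lambda r/(\lambda r+r-\kappa)$ increases from $\lambda/(1+\lambda)$ to $1$, and $\Theta=\mu(1-\kappa/\mu)^2$ increases from $0$ to $\infty$. Thus $\Lambda'$ is a continuous increasing bijection from $(0,\infty)$ onto $\RR$.

Every value of $\frac12\log(q/N)$ is therefore selected by a tilt $\mu-1$ in the interval $(-1,\infty)$, which contains the origin. The Chernoff bound and the change of measure in the G\"artner--Ellis theorem \cite{DZ} use only these tilts. They give the large-deviation principle with $J(\theta)=\sup_{\mu>0}\{\frac{\mu-1}2\log\theta-\Lambda(\mu)\}$. The supremum is reached where $\Theta(\mu)=\theta$, which yields Eq.~\eqref{eq:J}. \hfill$\square$

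In particular, $q/N\to\Theta(1)>0$, so condition \eqref{eq:hyp} holds.

\subsection{Lasso regularizer}

We return to the original coordinates. Almost surely, the active columns of $X$ are linearly independent and $S$ is the orthogonal projector onto their span \cite{TT}. If there are $k\ge1$ of them, $\Pi S\Pi$ has $k-1$ unit eigenvalues and at most one further nonzero eigenvalue. So $K\in\{k-1,k\}$. Also $\bm v\neq0$ almost surely, since $\bm v=0$ forces $\hat{\bm w}=0$ and then $\bm y=0$.

We check condition \eqref{eq:hyp} for $\Sigma=I_P$, $\sigma=1$, fixed $\lambda$, $P/N\to r\in(0,\infty)$ and $|\bm\beta|_1=O(P)$. The statements below hold with probability tending to one. Put $\bm u=\hat{\bm w}-\bm\beta$. From $H(\hat{\bm w})\le H(\bm\beta)$ we get $|\bm u|_1=O(N)$ and $|X\bm u|=\sqrt P\,|\bm\epsilon-\bm v|=O(N)$.

Let $T$ be the set of unit vectors with $\ell_1$ norm at most $\delta\sqrt P$. For a standard Gaussian vector $\bm g$ and any $t>0$, its Gaussian width satisfies
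\[
\omega(T)=\big\langle\max_{\bm e\in T}\bm g\cdot\bm e\big\rangle\le\sqrt P\,\Big[t\delta+\big\langle(|g_1|-t)_+^2\big\rangle^{1/2}\Big].
\]
This is less than $\sqrt N/4$ for a small fixed $\delta$ and $t=\delta^{-1/2}$. Gordon's inequality \cite{Gordon} states that $\min_{\bm e\in T}|X\bm e|\ge\sqrt{N-1}-\omega(T)-s$ with probability at least $1-\re^{-s^2/2}$. So the minimum exceeds $\sqrt N/2$. Hence either $|\bm u|\le2|X\bm u|/\sqrt N$ or $|\bm u|\le|\bm u|_1/(\delta\sqrt P)$. In both cases $R=O(1)$.

If $k\le N/2$, Lemma~\ref{lem:typ} gives $q\ge N/5$. Otherwise, stationarity on the active set gives $|X^\top\bm v|^2/P\ge\lambda^2N/8$. Since $\|X\|^2=O(P)$, both $\RSS$ and $q$ are then at least a constant times $N$.

\section{Further consistency checks}

\paragraph*{Exactly solvable cases.} Equation~\eqref{s:ols} was obtained without Theorem~\ref{thm:exact}, and confirms Eq.~\eqref{eq:change} for OLS with $\phi=1$. At the other extreme, let $G$ force $\bm w=0$ in the normalization \eqref{s:norm}. Then $D=0$, $K=0$ and $\gamma_0=1$. Integrating Eq.~\eqref{s:density} over $\bm a$ leaves $\rho^2\sim\chi^2_N$, and $\psi(\mu,0)$ is the rate function of $\chi^2_N/N$.

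\paragraph*{Ridge order parameters.} At $\mu=1$, write $\kappa=\chi/(1+\chi)$. The equation for $\kappa$ in Theorem~\ref{thm:ridge} becomes $\lambda r\chi^2+(\lambda r+1-r)\chi-r=0$. This is the equation for the replica susceptibility in Ref.~\cite{BCCV}.

\paragraph*{The restriction $q\ge1$.} Take Ridge with fixed $P\ge N$ and let $\lambda\to0$. Then $q\to0$ and $K\to N-1$ in probability, so $\II\to\infty$. Equation~\eqref{eq:upper} would therefore be false without a lower cutoff on $q$. Theorem~\ref{thm:exact} needs no such cutoff.

\end{document}
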